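\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{The ISO Problem for Linear Quadratic Agents:\\
A Short Proof via Exchange of Forecasts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider agents on a power grid that have linear dynamics and convex quadratic costs with positive definite input weights, and that each observe only their own state. An Independent System Operator (ISO) must keep their purchases in balance over a finite horizon. Singh, Kumar and Xie showed that, under white Gaussian noise, the ISO attains the centralized optimum by iterating prices against bids for which the agents ignore all future noise.

We give a short, self-contained proof of this theorem. In an arbitrary policy, we exchange the forecast of the future inputs for the plan that clears the market. This cannot raise the cost, and one exchange per period turns the policy into the bidding scheme. The proof uses no duality theorem, dynamic programming, Riccati equation or certainty equivalence theorem, and it covers all square integrable noise with zero conditional mean. The price update is the one in the same authors' later paper. The update first printed has an extra factor, with which the theorem is false.
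\end{abstract}

\section{Introduction}
An ISO has to match generation with consumption at the least total cost. The generators and loads are stochastic dynamical systems that keep their models, costs and states to themselves. The ISO can only announce prices and collect bids.

The main result of Singh, Kumar and Xie~\cite[Theorem~2]{skx15} is that this is enough when the agents are linear quadratic Gaussian (LQG) systems. In each period, the agents bid for all the remaining periods as if the noise had stopped. The ISO adjusts the prices until the bids converge, and only the current period is implemented. The resulting cost equals that of the best controller that sees everything. (Their Theorem~1, on contingent bids by general convex agents, is a separate statement and is not treated here.)

We prove the LQG theorem, including convergence of the bids, from two elementary facts. The first is that a symmetric matrix can be diagonalized, which shows that each period's market clears. The second is that a conditional mean is orthogonal to its error, which lets us turn any policy into the bidding scheme without raising its cost. The noise need only be square integrable with zero conditional mean, and uniqueness of the optimal policy comes with the proof.

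One correction to the statement is necessary. The price update printed in~\cite{skx15} need not balance the market, as an example in Section~\ref{sec:ibs} shows. We use the form that its authors adopted in~\cite[Sec.~V]{skx16}.

\section{System Model}\label{sec:model}
There are $M$ agents, which act at times $t=0,\ldots,T-1$. A vector without the index $i$ stacks those of all the agents, and $A,B$ are the block diagonal matrices with blocks $A_i,B_i$.
\begin{enumerate}
\item \textit{Agents:} Agent $i$ observes its state $X_i(t)\in\mathbb{R}^{n_i}$ and buys $U_i(t)\in\mathbb{R}^m$, a negative purchase being a sale. For electricity alone, $m=1$. The state obeys
\begin{align}\label{dyn}
X_i(t+1)=A_iX_i(t)+B_iU_i(t)+B_iN_i(t).
\end{align}
\item \textit{Randomness:} A filtration $\F_0\subseteq\cdots\subseteq\F_T$ describes what a centralized controller knows at each time. The initial state $X(0)$ is $\F_0$-measurable, the noise $N(t)$ is $\F_{t+1}$-measurable, both are square integrable, and
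\begin{align}\label{noise}
\E[N(t)\mid\F_t]=0.
\end{align}
The LQG case is that of zero mean white Gaussian noise independent of $X(0)$, with $\F_t$ generated by $X(0),N(0),\ldots,N(t-1)$.
\item \textit{Costs:} Let $c_i(x_i,u_i)=x_i^\intercal Q_ix_i+u_i^\intercal R_iu_i$, with symmetric $Q_i\geq0$ and $R_i>0$, and let $c(x,u)=\sum_ic_i(x_i,u_i)$. Only agent $i$ knows $A_i,B_i,Q_i,R_i$.
\item \textit{Energy Balance:} A sequence of joint inputs $u$ is \emph{balanced} if $\sum_iu_i(t)=0$ at every time $t$.
\end{enumerate}

\section{The ISO Problem}
A \emph{policy} is a square integrable, almost surely balanced sequence $U=(U(0),\ldots,U(T-1))$ in which $U(t)$ is $\F_t$-measurable. The ISO Problem is to minimize
\begin{align}\label{cost}
J(U)=\E\sum_{t=0}^{T-1}c\big(X(t+1),U(t)\big)
\end{align}
over all policies.\footnote{The ISO Problem of~\cite{skx15} sums $c(X(t),U(t))$ over $0\leq t\leq T$. This adds the cost of $X(0)$, which no policy affects, and that of $U(T)$, which affects no state in the sum and is optimally zero. If bids for time $T$ are kept, they form a separate market that clears at price and quantity zero.} Since $R_i>0$, inputs that are not square integrable have infinite cost. The competitors therefore include every balanced, causal, centralized control law of finite cost, whether or not it is linear or Markov.

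\section{Related Works}
The proof in~\cite{skx15} solves the noise-free problem by citing convex duality and the convergence of the subgradient method. It then eliminates one agent's input to reach an unconstrained regulator, takes the optimal linear feedback for it, and transfers this feedback to the noisy system by the certainty equivalence theorem~\cite{kv}. The last two steps rest on dynamic programming and the Riccati recursion. The scheme is extended to further linear constraints in~\cite{skx16}. Ma and Kumar~\cite{mk} treat strategic LQG agents by splitting the trajectory into one layer per disturbance. Seugnet and Gao~\cite{sg} solve the centralized problem with a constraint on the total input, using Karush--Kuhn--Tucker conditions within a Riccati-like backward recursion.

Our ingredients are classical. The principle that the first action of a linear quadratic plan can be computed from expected values is due to Simon~\cite{simon} and Theil~\cite{theil}, and Section~\ref{sec:lin} is in effect a direct proof of their principle under the balance constraint. Splitting states and inputs into conditional means and orthogonal errors is standard; Afshari and Mahajan~\cite{am}, for example, combine it with completion of squares to handle non-Gaussian noise. The price iteration is Uzawa's method~\cite{ahu}, and Section~\ref{sec:det} consists of its usual analysis for quadratic costs and the argument of the first welfare theorem~\cite{arrow}. The contribution of this note is to use the splitting as an exchange that runs forward in time, so that no value function or feedback gain has to be found.

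\section{The Iterative Bidding Scheme}\label{sec:ibs}
Suppose that agent $i$ is in state $\xi_i$ at time $s$. The noise-free cost of a sequence $u_i=(u_i(s),\ldots,u_i(T-1))$ is
\begin{align*}
C_i^s(\xi_i,u_i)=\sum_{t=s}^{T-1}c_i\big(x_i(t+1),u_i(t)\big),
\end{align*}
where
\begin{align}\label{free}
x_i(s)=\xi_i,\qquad x_i(t+1)=A_ix_i(t)+B_iu_i(t).
\end{align}
Write $C^s(\xi,u)=\sum_iC_i^s(\xi_i,u_i)$. Fix gains $\alpha_k>0$ with
\begin{align}\label{gain}
\alpha_k\to0,\qquad \textstyle\sum_k\alpha_k=\infty,
\end{align}
such as the choice $\alpha_k=1/k$ of~\cite{skx15}. The ISO starts from any price vector $\lambda^1=(\lambda^1(s),\ldots,\lambda^1(T-1))$, and two steps alternate for $k=1,2,\ldots$

\textit{Bid Update:} Agent $i$ submits
\begin{align}\label{bid}
u_i^k=\arg\min_{u_i}\left\{C_i^s(\xi_i,u_i)+(\lambda^k)^\intercal u_i\right\}.
\end{align}

\textit{Price Update:} The ISO announces
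\begin{align}\label{price}
\lambda^{k+1}=\lambda^k+\alpha_k\sum_iu_i^k.
\end{align}

The \emph{bidding scheme} runs this iteration at each time $s$ with $\xi=X(s)$, after which every agent applies the first entry of its limiting bid. An agent uses only the prices and its own data, and the ISO uses only the sum of the bids.

In~\cite{skx15}, the term $\lambda^k$ on the right of~\eqref{price} is multiplied by $1-\alpha_k$. To see that this factor must be removed, take $M=2$, $T=1$, scalars $A_i=B_i=Q_i=R_i=1$, and $X_i(0)=-3$. At price $\lambda$, each agent minimizes $(u-3)^2+u^2+\lambda u$ and bids $(6-\lambda)/4$. With the extra factor,
\begin{align*}
\lambda^{k+1}-2=\left(1-\tfrac32\alpha_k\right)(\lambda^k-2).
\end{align*}
The price tends to $2$, at which both agents buy one unit and nobody sells.

\section{The Deterministic Case}\label{sec:det}
We first identify the outcome of a single period's bidding.

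\begin{lemma}\label{lem}
In the model of Section~\ref{sec:model}, with gains satisfying~\eqref{gain}, the prices and bids of \eqref{bid}--\eqref{price} converge for all $s$, $\xi$ and $\lambda^1$. The limiting bids $u^\star$ are linear in $\xi$, and form the unique minimizer of $C^s(\xi,\cdot)$ among balanced sequences.
\end{lemma}
\begin{proof}
The states in~\eqref{free} are linear in $(\xi_i,u_i)$, so
\begin{align*}
C_i^s(\xi_i,u_i)=\tfrac12u_i^\intercal H_iu_i+g_i^\intercal u_i+C_i^s(\xi_i,0),
\end{align*}
where $g_i$ is linear in $\xi_i$ and the symmetric matrix $H_i$ does not depend on $\xi_i$. Since $Q_i\geq0$ and $R_i>0$, we have $H_i>0$. The unique bid at prices $\lambda$ is thus $u_i(\lambda)=-H_i^{-1}(g_i+\lambda)$. With $G=\sum_iH_i^{-1}>0$ and $\lambda^\star=-G^{-1}\sum_iH_i^{-1}g_i$,
\begin{align*}
\textstyle\sum_iu_i(\lambda)=-G(\lambda-\lambda^\star).
\end{align*}
Hence $u^\star:=u(\lambda^\star)$ is balanced and linear in $\xi$, and~\eqref{price} reads
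\begin{align*}
\lambda^{k+1}-\lambda^\star=(I-\alpha_kG)(\lambda^k-\lambda^\star).
\end{align*}
In an eigenbasis of $G$, the coordinate with eigenvalue $\gamma>0$ is multiplied by $1-\alpha_k\gamma$, which lies in $[0,e^{-\alpha_k\gamma}]$ for large $k$. As $\sum_k\alpha_k=\infty$, we get $\lambda^k\to\lambda^\star$, and so $u^k\to u^\star$.

If $v\neq u^\star$ is balanced, then
\begin{align*}
C_i^s(\xi_i,u_i^\star)+(\lambda^\star)^\intercal u_i^\star
\leq C_i^s(\xi_i,v_i)+(\lambda^\star)^\intercal v_i
\end{align*}
for all $i$, strictly for at least one. On summing over $i$ the payments vanish, leaving $C^s(\xi,u^\star)<C^s(\xi,v)$.
\end{proof}

We call $u^\star$ the \emph{market plan} at time $s$ in state $\xi$.

\section{The Case of Linear Stochastic Systems}\label{sec:lin}
\begin{theorem}\label{thm}
In the model of Section~\ref{sec:model}, and in particular for LQG agents, let the bidding scheme use the updates \eqref{bid}--\eqref{price}, gains satisfying~\eqref{gain}, and arbitrary initial prices. Then the prices and bids converge at every time, and the applied inputs $U^\star$ form an optimal policy for the ISO Problem. Every optimal policy equals $U^\star$ almost surely.
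\end{theorem}

The idea is that the forecast of a policy can be changed without changing its forecast errors, and the market plan is the cheapest forecast.

\begin{proof}
Convergence is given by Lemma~\ref{lem}. Let $U$ be any policy (there is one, namely $U=0$), let $X$ be its state process, and fix a time $s$.

\textit{Splitting the cost.} For $t\geq s$, define the forecasts
\begin{align*}
\bar X(t)=\E[X(t)\mid\F_s],\qquad \bar U(t)=\E[U(t)\mid\F_s],
\end{align*}
and the errors $\tilde X=X-\bar X$ and $\tilde U=U-\bar U$. Both $\bar U$ and $\tilde U$ are balanced, and $\tilde X(s)=0$, $\tilde U(s)=0$. Conditioning~\eqref{dyn} on $\F_s$ removes the noise, by~\eqref{noise}. So $\bar X$ is the noise-free trajectory from $X(s)$ under $\bar U$. The errors have zero conditional mean and the forecasts are $\F_s$-measurable, so the cross terms in the quadratic cost have mean zero:
\begin{align}\label{split}
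J(U)={}&\E\sum_{t<s}c\big(X(t+1),U(t)\big)+\E\,C^s\big(X(s),\bar U\big)\notag\\
&+\E\sum_{t\geq s}c\big(\tilde X(t+1),\tilde U(t)\big).
\end{align}

\textit{Exchanging the forecast.} Let $u^\star$ be the market plan at time $s$ in state $X(s)$, and $x^\star$ its noise-free trajectory. Both are linear in $X(s)$, hence $\F_s$-measurable and square integrable. Therefore
\begin{align*}
U'(t)=\begin{cases}U(t),&t<s,\\ u^\star(t)+\tilde U(t),&t\geq s,\end{cases}
\end{align*}
is a policy. Its state $X'$ agrees with $X$ through time $s$. From then on we have added $u^\star-\bar U$ to the inputs, which by linearity adds $x^\star-\bar X$ to the states, so $X'=x^\star+\tilde X$. Thus $U'$ has the same past and the same errors as $U$, and its forecast is $u^\star$. Only the middle term of~\eqref{split} changes, and Lemma~\ref{lem} gives
\begin{align*}
J(U)-J(U')=\E\left[C^s\big(X(s),\bar U\big)-C^s\big(X(s),u^\star\big)\right]\geq0,
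\end{align*}
with equality only if $\bar U=u^\star$, that is $U'=U$, almost surely. Moreover $U'(s)=u^\star(s)$, which is the input that the bidding scheme applies at time $s$ in the state $X'(s)$.

\textit{Moving forward.} Starting from $U$, make this exchange successively at $s=0,1,\ldots,T-1$. Each exchange makes the policy follow the bidding scheme at time $s$, and leaves the earlier inputs as they were. The final policy follows the scheme at all times, so it is $U^\star$. Hence $U^\star$ is a policy and $J(U^\star)\leq J(U)$. If equality holds, then no exchange changed the policy, and $U=U^\star$ almost surely.
\end{proof}

The noises of different agents may be dependent, since only~\eqref{noise} was used. The two proofs also apply word for word when $A_i,B_i,Q_i\geq0,R_i>0$ vary deterministically with time.

\section{Concluding Remarks}
We have proved the LQG theorem of~\cite{skx15}, with the price update corrected to~\eqref{price}, by comparing the bidding scheme directly with an arbitrary centralized policy. The existence of an optimal policy is a conclusion of this comparison, and no agent has to be eliminated, because conditional expectation preserves balance. Identity~\eqref{split} also shows why linear quadratic agents need no contingent bids. The current input belongs entirely to the forecast, and the best forecast is the solution of a noise-free problem, whatever the policy will do in response to later noise.

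\end{document}
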